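# Repeated BCH Syndromes in Irregular Repetition Slotted ALOHA: A Uniform Rank Bound and the Joint Syndrome Decoding Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In irregular repetition slotted ALOHA (IRSA) with BCH-based codebooks, every slot supplies $T$ syndrome equations, but all slots are built from the same repeated codewords. We ask how many of these equations are independent, and what load they sustain when solved jointly. Repetition degrees are bounded and replica patterns are drawn at random. We prove that, with high probability and for all sets of users at once, the rank of the incidence matrix of an $n$-slot frame is within $O(n/\log n)$ of its matching number. This determines the number of independent equations up to $o(n)$. For a receiver that keeps the slot counts and the modulo-2 sums, optimum decoding is then shown to work exactly up to the orientability threshold with slot capacity $T/(1-\epsilon)$, where $\epsilon$ is the share of the codeword index spent on the user's identity. Re-encoding the message in each slot would not raise this threshold. The achievability part also holds over the real adder channel, where it can exceed a published converse.

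## I. Introduction

In IRSA [2], each contending user repeats a packet in a few slots of a frame. Paolini, Valentini, Tralli and Chiani [1] gave the protocol an information-theoretic form by taking the packets to be columns of a BCH parity-check matrix, following Bar-David, Plotnik and Rom (BPR) [3]. Their converse credits a slot holding $l$ packets with $\min\{l,T\}$ independent equations, and adds these credits over the frame. The equations, however, are power sums, and a user enters all of its slots through the same monomials. How many equations of the whole frame are independent, and what load can they resolve?

Analyses of coded random access with multi-packet reception, such as [4]–[6], rely on successive interference cancellation (SIC). Joint decoding was considered in [7] for $T=1$, with the graph revealed to the receiver. That case depends on the rank of one sparse random matrix, which is well understood [8]–[10]. In particular, [10] shows that in configuration models the rank agrees with the matching number up to $o(n)$. Our question depends instead on the ranks of exponentially many submatrices, including those selected after the graph is seen. With two replicas per user it is related to the arboricity of random graphs [11]. We know of no corresponding result for more replicas.

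We prove a rank bound that holds for all submatrices simultaneously, over any field, for matrices of bounded column weight whose nonzero positions are sufficiently unpredictable (Theorem 1). It gives the asymptotic number of independent syndrome equations (Theorem 2) and the threshold for splitting the columns into $T\ge2$ independent sets (Corollary 1). It also gives matching achievability and converse results for joint syndrome decoding (Theorems 3 and 4).

Two ideas are adapted from earlier work. The first step of Theorem 1 is a deterministic relative of the pinning argument in [10]. Bounding the fibres of a polynomial map through its Jacobian follows [12].

## II. IRSA and Orientability

### A. Irregular Repetition Slotted ALOHA

A frame has $n$ slots. There are $K=an$ users, each contending independently with probability $\pi$. The number of contending users is $K_{\mathrm c}$, and the load is $\mathsf G=\pi a$.

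An *IRSA pattern* is obtained by drawing a degree $d\in\{2,\dots,\bar d\}$ from $\Lambda(x)=\sum_d\Lambda_dx^d$, and then a uniform set of $d$ slots. We write $p(S)$ for the probability of pattern $S$.

For a set $U$ of contending users, $\mathbf A_U$ is the slot–user incidence matrix over $\mathrm{GF}(2)$. For a set $V$ of slots, $e_U(V)$ is the number of users of $U$ whose pattern lies inside $V$. The subscript is dropped when $U$ contains all contending users.

Logarithms are binary. Limits are taken as $n\to\infty$ with $a,\pi,\Lambda,T,\epsilon$ fixed, and "w.h.p." means with probability tending to one.

### B. The Orientability Threshold

For an integer $\tau\ge1$, let $\nu_\tau(U)$ be the largest number of users of $U$ that can each be assigned to one of their slots, with at most $\tau$ users per slot. By König's theorem,

$$\nu_\tau(U)=\min_V\{\tau|V|+|U|-e_U(V)\}.\tag{1}$$

For real $\theta\ge1$, define the overload and the orientability threshold as

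$$\Delta_\theta=\max_V\{e(V)-\theta|V|\},\qquad \mathsf G^\circ(\Lambda,\theta)=\sup\{\mathsf G:\mathbb E[\Delta_\theta]=o(n)\}.$$

Adding one user raises $\Delta_\theta$ by an amount in $[0,1]$. Hence $\operatorname{Var}\Delta_\theta=O(n)$ by the Efron–Stein inequality. Moreover, replacing $K_{\mathrm c}$ by $\lfloor\mathsf Gn\rfloor$ changes $\mathbb E[\Delta_\theta]$ by $O(\sqrt n)$. We use this fixed number of users in the definition of $\mathsf G^\circ$, which therefore does not depend on $a$.

Let $Q_\tau(\lambda)=\Pr(\mathrm{Poisson}(\lambda)\ge\tau)$. Lelarge's formula for degree-constrained subgraphs [13, Thm. 4.1], with user capacity $1$ and integer slot capacity $\tau$, gives

$$\frac{\mathbb E[\Delta_\tau]}{n}\to\max_{\lambda\ge0}\big\{\mathsf G\,\Lambda(Q_\tau(\lambda))-\tau Q_{\tau+1}(\lambda)\big\}.\tag{2}$$

Consequently,

$$\mathsf G^\circ(\Lambda,\tau)=\tau\inf_{\lambda>0}\frac{Q_{\tau+1}(\lambda)}{\Lambda(Q_\tau(\lambda))}.\tag{3}$$

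Non-integer capacities are studied in [14], [15]. For them we need only the definition.

## III. An Algebraic View of IRSA-BPR

*1) Channel model.* The binary adder channel outputs the real sum of its binary inputs. Every packet ends with an extra symbol $1$, which reveals the number of packets in each slot. A *syndrome receiver* keeps these counts and reduces all other symbols modulo $2$. We denote its observation by $Y$. Modulo-2 sums are what a BCH decoder uses, and what the compute-and-forward front end of [16] delivers.

*2) Codebook construction and encoding.* Fix $T\ge1$ and $0<\epsilon<1$. Let $m=\lceil\epsilon^{-1}\log K\rceil$ and $q=2^m$, so that $K\le q^\epsilon\le2K$. Let $M$ be the largest multiple of $K$ below $q$.

We split $M$ nonzero elements of $\mathrm{GF}(q)$, called *locators*, arbitrarily into $K$ codebooks of size $M/K$. A contending user's uniform message selects a locator $x$ from its codebook. The packet is the binary image, in any basis, of $(x,x^3,\dots,x^{2T-1})$, followed by the extra symbol. The sum rate satisfies

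$$R_{\mathrm{sum}}=\frac{\mathsf G\log(M/K)}{1+mT}\to\frac{\mathsf G}{\theta},\qquad \theta=\frac{T}{1-\epsilon}.\tag{4}$$

As part of the code, every locator $x$ receives an independent IRSA pattern $S(x)$, and identical replicas are sent in these slots. Given the set of contending users, their patterns are thus i.i.d. and independent of their locators. Error probabilities are averaged over the table $S(\cdot)$. Remark 2 treats the variant of [1] in which all users share one map from messages to patterns.

*3) Joint decoding.* The receiver knows the code, but not the graph of the frame. A *candidate* is a set of locators with at most one from each codebook. Let $X$ be the transmitted candidate. We identify contending users with their locators.

The syndromes of a set $Z$ of locators are

$$s_{j,t}(Z)=\sum_{x\in Z:\ j\in S(x)}x^{2t-1},\qquad 1\le j\le n,\quad 1\le t\le T.$$

With the patterns held fixed, this is a polynomial map of the locators. In characteristic $2$, its Jacobian is the $nT\times|Z|$ matrix

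$$\mathbf J_Z[(j,t),x]=\mathbb 1\{j\in S(x)\}\,x^{2(t-1)}.$$

We take $\operatorname{rk}\mathbf J_X$ as the number of independent equations of the frame.

A decoder outputs a candidate $\hat X$. Its decoding error probability is $P_e=\Pr(\hat X\ne X)$, and its per-user error probability is $P_u=\mathbb E|X\setminus\hat X|/(\mathsf Gn)$.

## IV. Results

We begin with the rank bound. The matching number $\nu(\mathbf B)$ of a matrix is the largest number of nonzero entries with no two in the same row or column. Expanding a nonzero minor shows that $\operatorname{rk}\mathbf B\le\nu(\mathbf B)$. The $j$th unit vector is denoted by $\mathbf 1_j$.

**Theorem 1.** Let $\Gamma$ be a finite subset of a field $\mathbb F$, and let $0<\beta\le1/2$. Let $j_{i,r}\in\{1,\dots,n\}$, for $1\le i\le k$ and $1\le r\le d_i\le\bar d$, be random positions. Assume that each position, conditionally on all the others, takes any given value with probability at most $\beta$.

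For an array $\gamma$ with entries in $\Gamma$, let $\mathbf B(\gamma)$ be the $n\times k$ matrix with columns $\mathbf b_i=\sum_r\gamma_{i,r}\mathbf 1_{j_{i,r}}$. Then, with probability at least $1-2^{-n}$,

$$\nu(\mathbf B(\gamma))-\operatorname{rk}\mathbf B(\gamma)\le C\,\frac{n+k}{\log(1/\beta)}\quad\text{for all }\gamma\text{ simultaneously},$$

where $C$ depends only on $\bar d$ and $|\Gamma|$.

*Proof:* Call a subspace $L\subseteq\mathbb F^n$ *diffuse* if no nonzero element of $\mathbb F^n/L$ is the image of more than $\beta^{-1/2}$ unit vectors.

Start with $L$ equal to the column space of $\mathbf B=\mathbf B(\gamma)$. While $L$ is not diffuse, adjoin to it one unit vector from an offending class. Each step raises $\dim L$ by one and brings more than $\beta^{-1/2}$ new unit vectors into $L$. The procedure therefore ends with a diffuse $L$ such that

$$\dim L\le\operatorname{rk}\mathbf B+n\sqrt\beta .$$

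Let $V=\{j:\mathbf 1_j\in L\}$, and let $\mathbb F^V$ be the span of these unit vectors. The columns of $\mathbf B$ span $L/\mathbb F^V$, so some set $I$ of columns is a basis of this quotient. Let $R$ be the set of columns that are neither in $I$ nor in $\mathbb F^V$. Every nonzero entry lies in a row of $V$ or a column of $I\cup R$. Hence

$$\nu(\mathbf B)\le|V|+|I|+|R|=\dim L+|R|\le\operatorname{rk}\mathbf B+n\sqrt\beta+|R|.\tag{5}$$

We bound $|R|$ by a union bound. Fix $\gamma$, a set of rows $V$, and disjoint sets of column indices $I$ and $R'$ with $|R'|=t$. The positions in the columns of $I$ determine $L=\mathbb F^V+\operatorname{span}\{\mathbf b_i:i\in I\}$. Condition on these positions. We need only consider outcomes in which $L$ is diffuse and contains no unit vector outside $\mathbb F^V$.

Suppose that $i\in R'$ and $\mathbf b_i\in L\setminus\mathbb F^V$. Then for some $r$ we have $\gamma_{i,r}\ne0$, $j_{i,r}\notin V$, and

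$$\mathbf 1_{j_{i,r}}\equiv-\gamma_{i,r}^{-1}\sum_{r'\ne r}\gamma_{i,r'}\mathbf 1_{j_{i,r'}}\pmod L .$$

The left side is nonzero modulo $L$. Given all other positions, at most $\beta^{-1/2}$ values of $j_{i,r}$ are therefore possible. Summing over $r$, the event $\mathbf b_i\in L\setminus\mathbb F^V$ has probability at most $\bar d\sqrt\beta$, conditionally on all other columns. By the chain rule, it occurs for every $i\in R'$ with probability at most $(\bar d\sqrt\beta)^t$. Summing over $(\gamma,V,I,R')$ gives

$$\Pr\big(|R|\ge t\text{ for some }\gamma\big)\le|\Gamma|^{\bar dk}\,2^n\,3^k\,(\bar d\sqrt\beta)^t.\tag{6}$$

If $\beta>\bar d^{-4}$, the theorem is trivial for $C\ge4\log\bar d$. Otherwise $\bar d\sqrt\beta\le\beta^{1/4}$, and (6) is at most $2^{-n}$ once

$$t\ge\frac{4\,(2n+k\log3+\bar dk\log|\Gamma|)}{\log(1/\beta)}.$$

Since $\sqrt\beta\le2/\log(1/\beta)$, the statement follows from (5). ∎

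To apply the theorem to IRSA, condition on the contending users and their degrees, and list each pattern in random order. The hypothesis holds with $\beta=1/(n-\bar d+1)$. With $\Gamma=\{0,1\}$, zero coefficients delete any chosen set of columns. Thus, with probability at least $1-2^{-n}$,

$$\operatorname{rk}\mathbf A_U\ge\nu_1(U)-O(n/\log n)\quad\text{for all }U\subseteq X.\tag{7}$$

**Remark 1.** The error term in (7) cannot be improved in general. Take $\Lambda(x)=x^2$ and $\mathsf G>1$, so that users are the edges of a random multigraph on the slots. For small $\delta,c>0$, w.h.p. at least $(1+c)n$ edges survive the deletion of any $\delta n$ vertices, and they contain a cycle of length $O(\log n)$. We can therefore extract $\Omega(n/\log n)$ vertex-disjoint cycles. The binary rank of each is one less than its matching number.

We can now count the independent equations.

**Theorem 2.** With probability at least $1-2^{1-n}$,

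$$\nu_T(U)-O(n/\log n)\le\operatorname{rk}\mathbf J_U\le\nu_T(U)\quad\text{for all }U\subseteq X.$$

In particular, in probability,

$$\frac{\operatorname{rk}\mathbf J_X}{n}\to\min_{\lambda\ge0}\big\{\mathsf G\,[1-\Lambda(Q_T(\lambda))]+T\,Q_{T+1}(\lambda)\big\}.$$

*Proof:* Each slot owns $T$ rows, so $\nu(\mathbf J_U)=\nu_T(U)$. This gives the upper bound.

For the lower bound, condition on patterns satisfying (7). The matroid union theorem [17, Ch. 42] states that the largest union of $T$ disjoint linearly independent sets $I_1,\dots,I_T$ of columns of $\mathbf A_U$ has size

$$\mu(U)=\min_{U_1\subseteq U}\{|U\setminus U_1|+T\operatorname{rk}\mathbf A_{U_1}\}.\tag{8}$$

An assignment with $T$ users per slot splits into $T$ matchings, so $\nu_T(U)\le|U\setminus U_1|+T\nu_1(U_1)$ for every $U_1$. By (7), $\mu(U)\ge\nu_T(U)-O(n/\log n)$.

Replace each squared locator $x_i^2$ in $\mathbf J_U$ by an indeterminate $z_i$. For each $t$, choose a set $V_t$ of slots such that the square submatrix $\mathbf A[V_t,I_t]$ is nonsingular. Consider the minor with rows $\{(j,t):j\in V_t\}$ and columns $\bigcup_tI_t$. Its coefficient of $\prod_t\prod_{i\in I_t}z_i^{t-1}$ is $\prod_t\det\mathbf A[V_t,I_t]\ne0$. The symbolic matrix thus has rank at least $\mu(U)$.

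Now substitute $z_i=x_i^2$ one user at a time, computing ranks over the field of rational functions in the remaining indeterminates. A substitution changes one column, so it lowers the rank by at most one. A nonzero minor of maximal size has degree at most $T-1$ in $z_i$, and squaring is injective. Given the earlier substitutions, the rank therefore drops with probability at most $TK/M$.

There are at most $3^K$ choices of $U$ together with a set of steps. The probability that some $U$ suffers at least $h$ drops is then at most $3^K(TK/M)^h$. Since $M/K\ge K^{1/\epsilon-1}/2$ for large $n$, this is below $2^{-n}$ for some $h=O(n/\log n)$.

The limit follows from $\nu_T(X)=K_{\mathrm c}-\Delta_T$, from (2), and from $\operatorname{Var}\Delta_T=O(n)$. ∎

**Example 1.** Let $T=2$ and $\Lambda(x)=x^2$. The mean slot-by-slot count of [1] exceeds the mean number of unknowns until $\mathsf G=2-(2+2\mathsf G)e^{-2\mathsf G}$, that is, until $\mathsf G\approx1.862$. The number of independent equations falls linearly short of $K_{\mathrm c}$ as soon as $\mathsf G>\mathsf G^\circ(x^2,2)\approx1.794$.

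Below the threshold, large sets of users have a margin that absorbs the error terms above.

**Lemma 1.** Let $\tau\ge1$ be an integer and $\theta>\tau$ a real number.

(a) Every $U\subseteq X$ satisfies $\nu_\tau(U)\ge\frac\tau\theta(|U|-\Delta_\theta)$.

(b) If $\mathsf G<\mathsf G^\circ(\Lambda,\theta)$ and $0<\delta\le1$, there is $c>0$ such that w.h.p. $\nu_\tau(U)\ge\frac\tau\theta|U|+cn$ for all $U\subseteq X$ with $|U|\ge\delta n$.

*Proof:* Rearranging (1) gives

$$\nu_\tau(U)-\frac\tau\theta|U|=\min_V\Big\{\frac\tau\theta\big(\theta|V|-e_U(V)\big)+\Big(1-\frac\tau\theta\Big)\big(|U|-e_U(V)\big)\Big\}.\tag{9}$$

The first term is at least $-\frac\tau\theta\Delta_\theta$ and the second is nonnegative. This proves (a).

For (b), fix $\mathsf G<\mathsf G'<\mathsf G^\circ(\Lambda,\theta)$. Put $v=\delta/(2\theta)$ and $c_0=(\mathsf G'-\mathsf G)\Lambda(v)/2$. Let $\mathcal E$ be the event that some $V$ with $|V|\ge vn$ has $\theta|V|-e(V)<c_0n$.

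On $\mathcal E$, select such a $V$. Then add $\lfloor(\mathsf G'-\mathsf G)n\rfloor$ users with independent patterns. On average, at least $(2c_0-o(1))n$ of them fall inside $V$. The enlarged frame thus has mean overload at least $\Pr(\mathcal E)(c_0-o(1))n$. This mean is $o(n)$ because $\mathsf G'<\mathsf G^\circ$, so $\Pr(\mathcal E)\to0$.

Outside $\mathcal E$, a set with $|V|\ge vn$ gives at least $\frac\tau\theta c_0n$ in (9). A smaller set has $e_U(V)\le\delta n/2+\Delta_\theta$, so it gives at least $(1-\frac\tau\theta)\delta n/2-\Delta_\theta$. Since $\Delta_\theta/n\to0$ in probability, (b) follows. ∎

A first consequence extends the arboricity threshold of [11] to arbitrary bounded column weights.

**Corollary 1.** Let $T\ge2$. If $\mathsf G<\mathsf G^\circ(\Lambda,T)$, then w.h.p. the columns of $\mathbf A$ can be partitioned into $T$ linearly independent sets. If $\mathsf G>\mathsf G^\circ(\Lambda,T)$, then w.h.p. they cannot.

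*Proof:* By (8), a partition exists if and only if $|U|\le T\operatorname{rk}\mathbf A_U$ for all $U$.

Suppose $\mathsf G<\mathsf G^\circ(\Lambda,T)$, and take $\delta_0$ from Lemma 3 in the Appendix. For $|U|\ge\delta_0n$, the inequality follows from (7) and Lemma 1(b) with $\tau=1$ and $\theta=T$. By Lemma 3, every smaller nonempty $U$ has a slot holding between $1$ and $T$ of its users. Removing these users lowers the rank by at least one, and induction applies.

Above the threshold, (2) and concentration give w.h.p. a set $V$ with $e(V)>T|V|$. The columns inside $V$ have rank at most $|V|$, so they violate the inequality. ∎

We now turn to decoding, with $\theta=T/(1-\epsilon)$ from here on. A competing candidate may have a graph unrelated to the transmitted one. The next lemma accounts for all such graphs.

**Lemma 2.** For real $\sigma$, let $\mathcal N(\sigma)$ be the number of candidates $X'$ such that $s(X')=s(X)$ and

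$$\operatorname{rk}\mathbf J_{X'\setminus X}\ge(1-\epsilon)|X'\setminus X|+\sigma .$$

Then $\mathbb E[\mathcal N(\sigma)]\le2^{K+nT}e^{8TK}q^{-\sigma}$.

*Proof:* Condition on $X$ and its patterns. The patterns of the other locators remain i.i.d. Fix $U=X\setminus X'$, in one of at most $2^K$ ways, and fix the size $u$ of $U'=X'\setminus X$. The syndrome condition becomes $s(U')=s(U)$.

Put $\rho=\max\{0,\lceil(1-\epsilon)u+\sigma\rceil\}$. We may assume $\rho\le u$. For prescribed patterns $S_1,\dots,S_u$, we count the solutions $(x_1,\dots,x_u)\in\mathrm{GF}(q)^u$ at which the Jacobian has rank at least $\rho$.

Choose the rows and columns of a nonsingular $\rho\times\rho$ submatrix, in at most $2^{nT+u}$ ways. Choose the values of the other $u-\rho$ variables, in $q^{u-\rho}$ ways. By Bézout's theorem, $\rho$ equations of degree at most $2T-1$ in $\rho$ unknowns have at most $(2T-1)^\rho$ solutions with nonsingular Jacobian. The count is therefore at most

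$$2^{nT+u}(2T)^uq^{\epsilon u-\sigma}\le2^{nT}(8TK)^uq^{-\sigma}.$$

Distinct unsent locators $x_1,\dots,x_u$ carry the prescribed patterns with probability $\prod_ip(S_i)$. These weights sum to one over all lists of patterns, and each set $U'$ is listed in $u!$ orders. Hence

$$\mathbb E[\mathcal N(\sigma)]\le2^{K+nT}q^{-\sigma}\sum_{u\ge0}\frac{(8TK)^u}{u!},$$

which is the stated bound. ∎

**Theorem 3.** Consider the IRSA-BPR scheme of Section III. If $\mathsf G<\mathsf G^\circ(\Lambda,\theta)$, there is a syndrome receiver with $P_u\to0$. If moreover $T\ge2$ or $\Lambda_2=0$, there is one with $P_e\to0$.

*Proof:* Fix $\delta\in(0,1]$ and take $c$ from Lemma 1(b) with $\tau=T$. Call a candidate *admissible* if it reproduces the observed counts and syndromes, and each of its subsets $Z$ with $|Z|\ge\delta n$ satisfies

$$\operatorname{rk}\mathbf J_Z\ge(1-\epsilon)|Z|+cn/2 .$$

The decoder outputs any admissible candidate, or the empty set if there is none. By Theorem 2 and Lemma 1(b), $X$ is admissible w.h.p.

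An admissible $X'$ with $|X'\setminus X|\ge\delta n$ is counted by $\mathcal N(cn/2)$. By Lemma 2, the mean of this number is at most $e^{O(n)}q^{-cn/2}$, which vanishes because $q\to\infty$. So w.h.p. $|\hat X\setminus X|<\delta n$.

The sets $U=X\setminus\hat X$ and $U'=\hat X\setminus X$ have equal counts in every slot. Thus $|U|\le\bar d\delta n$ w.h.p., and $P_u\le\bar d\delta/\mathsf G+o(1)$. Letting $\delta$ tend to zero slowly proves the first claim.

For the second claim, choose $\delta$ with $\bar d\delta\le\delta_0$. In each slot, the disjoint sets $U$ and $U'$ have equal counts and equal syndromes. Any $2T$ columns of the BCH parity-check matrix are linearly independent, so the common count is either $0$ or at least $T+1$. Lemma 3 then forces $U=\emptyset$ w.h.p., and the counts force $U'=\emptyset$. ∎

The converse also covers encoders that send a different word in each slot.

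**Theorem 4.** Consider any fixed code in which each of a user's $M/K$ messages is mapped to at most $\bar d$ slots, and to an arbitrary word of $mT$ bits plus the extra symbol in each of them. Every syndrome receiver satisfies

$$H(X\mid Y)\ge(1-\epsilon)m\,\mathbb E[\Delta_\theta]-O(n),\qquad P_u\ge\frac{\mathbb E[\Delta_\theta]}{\mathsf Gn}-O\Big(\frac1{\log n}\Big).\tag{10}$$

Hence, with IRSA patterns, $P_u$ cannot tend to zero if $\mathsf G>\mathsf G^\circ(\Lambda,\theta)$. The IRSA-BPR scheme meets the first bound at every load:

$$H(X\mid Y,\text{code})=(1-\epsilon)m\,\mathbb E[\Delta_\theta]+O(n).\tag{11}$$

*Proof:* Let $b=\log(M/K)=(1-\epsilon)m+O(1)$, so that $mT=\theta b+O(1)$. Let $V$ attain $\Delta_\theta$. The observation $Y$ is determined by three items:

- the counts, the set $V$, and the set of contending users not inside $V$, which take $O(n)$ bits;
- the messages of these $K_{\mathrm c}-e(V)$ users;
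- the modulo-2 sums in the slots of $V$.

Therefore

$$H(Y)\le b\,\mathbb E\big[K_{\mathrm c}-e(V)+\theta|V|\big]+O(n)=b\,(\mathsf Gn-\mathbb E[\Delta_\theta])+O(n).$$

Since $H(X)\ge b\,\mathsf Gn$, the first bound in (10) follows.

Given $Y$, we can describe $X$ by marking each user as idle, correctly decoded or missed, and then listing the missed messages. Thus $H(X\mid Y)\le K\log3+b\,\mathsf Gn\,P_u$, which gives the second bound.

It remains to prove the upper bound in (11). Put $D=\mathbb E[\Delta_\theta]+C'n/\log n$, with $C'$ large. Call a candidate *typical* if all its subsets $Z$ satisfy $\operatorname{rk}\mathbf J_Z\ge(1-\epsilon)(|Z|-D)$. By Theorem 2, Lemma 1(a) and Chebyshev's inequality, $X$ is atypical with probability $O(\log^2n/n)$.

Let $N$ be the number of typical candidates consistent with $Y$. Then $N\le\mathcal N(-(1-\epsilon)D)$. Jensen's inequality and Lemma 2 give

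$$H(X\mid Y,\text{code})\le1+\log(1+\mathbb E[N])+Km\Pr(X\text{ atypical})\le(1-\epsilon)mD+O(n).$$

Since $m=\Theta(\log n)$, this proves (11). ∎

By (4), the sum-rate threshold of joint syndrome decoding is $\mathsf G^\circ(\Lambda,\theta)/\theta$. When $\theta$ is an integer, (3) makes it explicit:

$$R^\circ_{\mathrm{sum}}=\inf_{\lambda>0}\frac{Q_{\theta+1}(\lambda)}{\Lambda(Q_\theta(\lambda))}.\tag{12}$$

**Remark 2.** Theorem 3 and (11) also hold in two variants where locators are assigned to (user, message) pairs by a uniformly random bijection. In both, the sent locators are sampled without replacement, so the substitution step of Theorem 2 is unaffected. Only the last step of Lemma 2 changes, at the cost of a factor $e^{O(n)}$.

In the first variant, all users share a map that turns a uniform message into an exact IRSA pattern, as in the Appendix of [1]. The weight $\prod_ip(S_i)$ is replaced by at most $\prod_i Mp(S_i)/(M-2K)$.

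In the second, each user has one independent IRSA pattern for all its messages. We then sum over at most $2^K$ sets of users, each with weight at most $(2/K)^u$. Here, revealing the graph adds only $K$ bits to $Y$, so it leaves the threshold unchanged.

**Example 2.** The table lists sum rates for $\Lambda(x)=x^3$, computed from the peeling and orientability thresholds tabulated in [18].

| $T$ | $\epsilon$ | $\theta$ | SIC [1, Thm. 1] | $1-\epsilon$ | Joint decoding (12) |
|---|---|---|---|---|---|
| 1 | 1/2 | 2 | 0.409 | 0.500 | 0.9882 |
| 2 | 1/3 | 3 | 0.518 | 0.667 | 0.9973 |
| 3 | 1/4 | 4 | 0.544 | 0.750 | 0.9993 |

Every rate below the last column is achieved over the adder channel with $P_e\to0$. The upper bound in [1, Thm. 2] never exceeds $1-\epsilon$, so it cannot hold as stated for optimum decoding. Its proof requires one equation over $\mathrm{GF}(q)$ per packet, whereas a packet carries only $(1-\epsilon)m+O(1)$ bits of uncertainty.

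## V. Conclusion

Repeating the same BCH word in several slots costs at most $O(n/\log n)$ independent equations beyond those lost to the graph itself, simultaneously for all sets of users. As a result, IRSA-BPR attains the best threshold available to a syndrome receiver for its slot length and IRSA distribution. This threshold depends on the whole distribution $\Lambda$, and not only on its mean.

The decoder of Theorem 3 performs an exhaustive search, and we do not know whether its threshold can be reached in polynomial time for the same code. The converse does not cover receivers that use the unreduced real sums.

## Appendix

This appendix gives the standard estimate that excludes small stopping sets.

**Lemma 3.** If $T\ge2$ or $\Lambda_2=0$, there is $\delta_0\in(0,1/\bar d\,]$ such that, w.h.p., every nonempty set of at most $\delta_0n$ contending users has a slot holding between $1$ and $T$ of its replicas.

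*Proof:* Condition on the contending users and their degrees. A violating set of $u$ users with $\ell$ replicas occupies at most $v=\lfloor\ell/(T+1)\rfloor\le\bar du$ slots. For a fixed set, this has probability at most

$$\binom nv\Big(\frac vn\Big)^{\ell}\le e^v\Big(\frac vn\Big)^{\ell-v}.$$

Under either hypothesis, $\ell-v\ge\ell T/(T+1)\ge4u/3$. The expected number of violating sets is therefore at most

$$\sum_{1\le u\le\delta_0n}\Big[\frac{eK}{u}\,e^{\bar d}\Big(\frac{\bar du}{n}\Big)^{4/3}\Big]^u=\sum_{1\le u\le\delta_0n}\Big[C_0\Big(\frac un\Big)^{1/3}\Big]^u$$

for a constant $C_0$. Choose $\delta_0$ with $C_0\delta_0^{1/3}\le1/2$. Each term then tends to zero and is at most $2^{-u}$, so the sum vanishes. ∎
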